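\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Hel}{\mathrm{Hel}^2}
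\newcommand{\mem}{\mathrm{mem}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AST}{\textsc{AST}}

\title{Sample-Efficient Learning of POMDPs with\\
Exponentially Many Latent States by Saving and Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-efficient algorithms for Partially Observable Markov Decision Processes (POMDPs) usually assume that the observations identify the latent state, and that the latent dynamics are tabular or of low rank. We show that both assumptions can be replaced by coverage of the latent states if the learner can save and reload the state without reading it. Given any realizable class $\Theta$ of POMDPs with $S$ latent states, and any roll-in policy, our algorithm competes with every bounded-memory policy whose latent state distribution the roll-in policy covers. Its sample complexity is polynomial in $\log S$ and $\log|\Theta|$. If the class is also coverable, only the \emph{aliased} states, whose emissions resemble those of another state, need to be covered; the algorithm explores the others by itself. In particular, distinguishable POMDPs are learnable with general function approximation. Our lower bounds show that $\Omega(\log S/\eps^2)$ loads per episode are necessary, and that reloading only the states of the original episode is insufficient.
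\end{abstract}

\section{Introduction}

Learning a near-optimal policy in a POMDP takes exponentially many samples in the worst case \cite{kal16}. Most positive results avoid this through two assumptions. The first is an observability condition, such as revealing emissions \cite{jin20,liu22} or decodability \cite{efroni22}. The second is a bound on the number of latent states or on the rank of the dynamics. A video game with $n$ bits of memory need not satisfy either: it can have $2^n$ states, dynamics of full rank, and many different states behind the same screen.

Such a game does let the player save and load. With this motivation, Guo et al.~\cite{guo24} introduced feedback with \emph{multiple observations in hindsight}, where the learner receives extra emissions from the latent states it has visited. They showed that this weakens the observability condition for tabular POMDPs to \emph{distinguishability}, meaning that distinct states have distinct emission distributions. They asked how little structure is needed under such feedback, and they left open the extension to function approximation.

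This paper studies the save/load mechanism itself: after loading a state, the learner may keep playing. Our question is whether this makes POMDPs learnable when there is no observability and the state space is exponentially large. The usual methods do not apply. States cannot be clustered, because the same state may never occur in two episodes. Linear representations cost the rank, which may be $S$. Moreover, the experiment that separates two states is an unknown one among exponentially many.

We make the following contributions.
\begin{itemize}[leftmargin=2em]
\item We formalize save/load feedback (Section~\ref{sec:model}). Reloading only the states of the original episode, which includes the feedback of \cite{guo24}, can require $\Omega(\sqrt S)$ samples even under constant coverage.
\item We give an algorithm, Adaptive State Testing (\AST), that also saves two states during replays (Section~\ref{sec:covered}). In \emph{every} POMDP, it competes with all policies that have $D$ memory states and latent coverage coefficient $C$, using $\mathrm{poly}(H,A,C,D,1/\eps,\log S,\log|\Theta|)$ samples. The memory bound is unnecessary if each state can be confused with at most $D$ states.
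\item We determine the number of loads needed per episode (Section~\ref{sec:lower}). With fewer than a constant times $\log S/\eps^2$ loads, exponentially many episodes can be necessary. For constant $A,C,D$, our algorithm matches this threshold up to a factor of $O(H^2)$. Polynomial dependence on $D$ is also necessary.
\item We show that, in coverable POMDPs, each latent state only needs to be \emph{either covered or distinguishable} (Section~\ref{sec:explore}). When all states are distinguishable, no exploratory policy has to be supplied.
\end{itemize}
These results concern sample complexity. The algorithm is not computationally efficient, and we have not optimized the exponents.

\subsection{Related Work}

\paragraph{Sample-efficient learning of POMDPs}
Revealing POMDPs \cite{jin20,liu22} and stable predictive state representations \cite{chen23,liu23} are learnable at a cost polynomial in their rank and in an observability parameter. Coverage-based results for off-policy evaluation require the beliefs to be covered and the future to reveal the state \cite{zj24,zj25}. We use coverage of the marginal distribution of the latent state, as in fully observable problems \cite{kl02}.

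\paragraph{POMDPs with enhanced feedback}
Lee et al.~\cite{lee23} remove observability conditions by disclosing the latent states after each episode, for tabular or low-rank dynamics. Guo et al.~\cite{guo24} disclose only extra emissions, and their OST algorithm clusters these into pseudo states. Our fingerprints play the part of their pseudo states. Conditional queries make hidden Markov models learnable \cite{mahajan23,lm25}, and logit queries do the same for models of low logit rank \cite{gls25}. These algorithms are computationally efficient and polynomial in the rank. A threshold of order $\log(\text{number of contexts})/(\text{separation})^2$ is known for the horizon of separated latent MDPs \cite{cdgr24}.

\paragraph{Resets in reinforcement learning}
Resets to visited states help when the state is observed \cite{mfr24}. The closest result we know is that of Krishnamurthy, Li and Sekhari \cite{kls25}. They combine resets with an exploratory distribution and identify the latent states of a block MDP by running test policies. They need no model class, but the observation must determine the state, and their cost is polynomial in $S$. We know of no earlier guarantee under latent coverage that is polylogarithmic in $S$ without observability, low rank, or access to the states.

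\paragraph{Techniques}
Describing a state by the outcomes of tests goes back to \cite{angluin87,ls91,lss01}. Our Lemma~\ref{lem:pin} is an adaptive form of the pinning lemma \cite{montanari08,rt12}. We also use double sampling of Bellman residuals \cite{baird95}, tempered posteriors \cite{zhang06,cmb22} in the estimation-to-decisions scheme \cite{foster21}, and policy covers for coverable models \cite{xie23,afk24}. Theorem~\ref{thm:loads} is in the spirit of lower bounds for learning with limited information per sample \cite{shamir14,svw16}. The main new step is Lemma~\ref{lem:cert}, which certifies the values of all covered policies from one small experiment.

\section{Preliminaries}

\paragraph{Notations}
Logarithms are natural, and $0/0=0$. The squared Hellinger distance is $\Hel(P,P')=1-\sum_x\sqrt{P(x)P'(x)}$.

\paragraph{POMDPs}
A POMDP $\theta$ has a horizon $H\ge2$ and finite sets $\cS,\cA,\cO$ of latent states, actions and observations, with $S=|\cS|\ge2$ and $A=|\cA|$. None of our bounds depends on $|\cO|$. An episode starts at $s_1\sim d_0^\theta$. At step $h$ the learner sees $o_h\sim\OO_h^\theta(\cdot\mid s_h)$ and, if $h<H$, picks $a_h$, after which $s_{h+1}\sim\TT_h^\theta(\cdot\mid s_h,a_h)$. The rewards $r_h(o_h)\ge0$ are known and satisfy $\sum_h\max_o r_h(o)\le1$.

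\paragraph{Policies}
A policy $\pi$ has finite memory sets $\cM_h$, with $\cM_1=\{m_1\}$, and draws $(a_h,m_{h+1})\sim\pi_h(\cdot\mid m_h,o_h)$. Let $\mem(\pi)=\max_h|\cM_h|$. Reactive policies and fixed action sequences have $\mem(\pi)=1$. Every history-dependent policy has this form, with the history as its memory. We write $V^\theta(\pi)$ for the expected total reward and $d_h^{\theta,\pi}$ for the law of $s_h$.

\paragraph{Learning goal}
The learner knows a finite class $\Theta$ that contains the true model $\theta^*$. We omit the superscript $\theta^*$ from values and state distributions. The learner is also given a \emph{roll-in policy} $\rho$, for example the uniform policy or one already in use. The \emph{latent coverage coefficient} of $\pi$ is
\[
C_\rho(\pi)=\max_h\sum_{s}\frac{d_h^\pi(s)^2}{d_h^\rho(s)}\ \le\ \max_{h,s}\frac{d_h^\pi(s)}{d_h^\rho(s)} .
\]
It can be constant even when $\rho$ has exponentially small probability of following a trajectory of $\pi$. The goal is a history-dependent policy $\widehat\pi$ with $V(\widehat\pi)\ge V(\pi)-\eps$ for all $\pi$ in a specified set. The policy $\widehat\pi$ is evaluated without saving or loading.

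\section{POMDPs with Save and Load}\label{sec:model}

Under \emph{save/load feedback}, a round consists of two phases.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item The learner plays an episode and receives a save file for each visited state $s_h$. Files cannot be read or compared.
\item The learner makes at most $k$ adaptively chosen \emph{loads}. Loading a file restarts the POMDP at its step and latent state, beginning with a fresh emission. The learner plays this \emph{replay} for as long as it wishes and receives files for the states it visits.
\end{enumerate}
Files expire at the end of the round. A \emph{rollout} is an episode or a replay, so $N$ rounds use at most $N(k+1)$ rollouts and $N(k+1)H$ observations. Files from the episode have \emph{depth} one. Files created in a replay from depth $i$ have depth $i+1$. The depth of a learner is the largest depth it loads.

\paragraph{Relationship with multiple observations in hindsight}
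The feedback of \cite{guo24} is the special case of depth one in which every replay stops after its first observation. Letting these replays continue is not enough for large state spaces.

\begin{proposition}[Depth one is insufficient]\label{prop:depth}
For every $n\ge1$ there is a class with $S=|\Theta|=4^n$, $H=2n+2$ and $A=2$ with the following properties. Each model has an optimal policy with $\mem(\pi)=1$ and $C_\rho(\pi)\le3$, where $\rho$ is uniform. Every learner of depth one that finds a $1/8$-optimal policy with probability $2/3$ in each model needs at least $2^n/3-1$ rollouts.
\end{proposition}

The proof is in Appendix~\ref{app:model}. We show next that depth two suffices for every POMDP.

\section{Learning Covered Policies}\label{sec:covered}

\subsection{Definition}

Our guarantee for bounded-memory policies needs no condition on the emissions. To include policies with unbounded memory in the same statement, we count how many states can be confused with each other.

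\begin{definition}[$(\alpha,B)$-distinguishable POMDP]
Let $\alpha\in(0,1]$ and $B\in\{1,\dots,S\}$. A POMDP is $(\alpha,B)$-distinguishable if, for all $h$ and $s$, at most $B$ states $s'$, including $s$ itself, satisfy $\|\OO_h(\cdot\mid s)-\OO_h(\cdot\mid s')\|_1<\alpha$.
\end{definition}

The case $B=1$ is the $\alpha$-distinguishability of \cite{guo24}. At the other extreme, \emph{every POMDP is $(1,S)$-distinguishable}.

\subsection{Algorithm and Guarantee}

The algorithm has an accuracy parameter $\lambda\le1/2$, which determines
\[
\ell=\big\lceil 8\alpha^{-2}\log(S/\lambda)\big\rceil,\qquad K=\big\lceil \log(S|\Theta|)/(2\lambda)\big\rceil .
\]
For $y\in\cO^\ell$, let $\OO_h^\theta(y\mid s)$ be the probability of $y$ under $\ell$ independent emissions. Let $L_h^\theta(y)$ be the list of the $B$ states for which this probability is largest, with ties broken in a fixed order.

\paragraph{Tests}
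We allow a finite family $\cR$ of reward functions $r=(r_h)$, where $r_h:\cO^\ell\to[0,1]$ and $\sum_h\max r_h\le1$. The actual reward, applied to the first coordinate, belongs to $\cR$. In this section it is the only member. Put $\bar r_h^\theta(s)=\sum_y\OO_h^\theta(y\mid s)r_h(y)$ and $V_r^\theta(\pi)=\E^{\theta,\pi}\sum_h\bar r^\theta_h(s_h)$. For a distribution $\nu$ on $\Theta$, put $V_r^\nu=\E_{\theta\sim\nu}V_r^\theta$. We drop the subscript $r$ for the actual reward.

A \emph{test} $f$ at step $h$ consists of some $r\in\cR$ and a policy that starts at step $h$. Its value at $s$ is the reward collected after step $h$:
\[
Q_f^\theta(s)=\E^{\theta,f}\Big[\sum_{j>h}\bar r_j^\theta(s_j)\ \Big|\ s_h=s\Big].
\]
To \emph{run} $f$ on a file, load it, follow the policy, and toss a coin whose bias is the reward collected after step $h$. This gives a bit with mean $Q_f^\theta(s)$. For the actual reward it takes one load.

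\paragraph{Fingerprints}
Fix a distribution $\nu$ on $\Theta$ and roll-in policies $\rho_1,\dots,\rho_{H-1}$. In this section $\rho_h=\rho$ for all $h$. Let $\mu_h^\theta$ be the law of $s_h$ under $\rho_h$. Let $\mu_{h,+}^{\theta}$ be the law of $s_h$ when $s_{h-1}\sim\mu_{h-1}^\theta$ and $a_{h-1}$ is uniform. At the two ends, set $\mu_{1,+}^\theta=\mu_1^\theta$ and $\mu_H^\theta=\mu_{H,+}^\theta$. Define laws of a triple $(\theta,s,y)$ by
\begin{equation}\label{eq:prior}
\begin{gathered}
q_h(\theta,s,y)=\nu(\theta)\,\frac{\mu_h^\theta(s)+\mu_{h,+}^\theta(s)}{2}\,\OO_h^\theta(y\mid s),\\
q_h'(\theta,s,y)=\nu(\theta)\,q_h(y)\,\frac{\ind{s\in L_h^\theta(y)}}{B},\qquad p_h=\frac{q_h+q_h'}2,
\end{gathered}
\end{equation}
where $q_h(y)$ is the marginal of $q_h$.

Algorithm~\ref{alg:finger} treats $p_h$ as a prior and repeatedly runs the test whose value is most uncertain. The law $p_h$ extends to the fingerprint $\Phi$ by drawing each bit $b_j$ with mean $Q^\theta_{f_j}(s)$. A fingerprint then gives a prediction for \emph{every} test:
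\[
\hQ_f(\Phi)=\E_{p_h}\big[Q_f^\theta(s)\mid\Phi\big].
\]
On conditioning events of $p_h$-probability zero, we use a fixed test and the prediction $0$. The maximum in line~\ref{line:var} exists, because variance is convex and every test is a mixture of the finitely many deterministic ones.

\begin{algorithm}[t]
\caption{$\textsc{Fingerprint}_h$}\label{alg:finger}
\begin{algorithmic}[1]
\REQUIRE A save file at step $h$.
\STATE Load the file $\ell$ times and record the emissions $y\in\cO^\ell$.
\STATE Draw $J$ uniformly from $\{0,\dots,K-1\}$.
\FOR{$j=1,\dots,J$}
\STATE Choose a test $f_j$ maximizing $\Var_{p_h}\big(Q_f^\theta(s)\mid y,b_1,\dots,b_{j-1}\big)$.\label{line:var}
\STATE Run $f_j$ on the file and record the bit $b_j$.
\ENDFOR
\RETURN $\Phi=(y,b_1,\dots,b_J)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Adaptive State Testing (\AST)}\label{alg:main}
\begin{algorithmic}[1]
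\REQUIRE Class $\Theta$, roll-in policy $\rho$, reward family $\cR$, parameters $\alpha,B,\lambda,T$.
\STATE Let $\nu_1$ be uniform on $\Theta$.
\FOR{iteration $t=1,\dots,T$}
\STATE Set the roll-in policies $\rho_h$, and form the laws \eqref{eq:prior} with $\nu=\nu_t$.\label{line:rollin}
\STATE Play one episode with $\pi^t\in\arg\max_\pi V^{\nu_t}(\pi)$.\label{line:greedy}
\FOR{$h=1,\dots,H-1$}
\STATE Start a round, called round $h$, by playing $\rho_h$. Keep the file of its state $s$ at step $h$.
\STATE Load $s$ a total of $\ell$ times and record the emissions $y^0$.
\FOR{$i=1,2$}
\STATE Let $\Phi_i=\textsc{Fingerprint}_h(s)$.
\STATE Load $s$, observe $o_i$, play a uniform action $a_i$, and keep the file of the next state $s_i'$.
\STATE Let $\Phi_i'=\textsc{Fingerprint}_{h+1}(s_i')$.
\ENDFOR
\ENDFOR
\STATE Let $x_t$ be the data recorded in this iteration, and $P_t^\theta$ its law when the environment is $\theta$.
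\STATE Update $\nu_{t+1}(\theta)\propto\nu_t(\theta)\sqrt{P_t^\theta(x_t)}$.
\ENDFOR
\RETURN The uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^T$, and $\widehat V=\frac1T\sum_tV^{\nu_t}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description}
\AST{} (Algorithm~\ref{alg:main}) maintains a tempered posterior $\nu_t$. For each step, it fingerprints a state reached by the roll-in policy and two independent successors of that state. It also plays the policy that is best under the posterior.

\paragraph{Theoretical guarantee}
Our main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Learning covered policies in arbitrary POMDPs]\label{thm:main}
Let every $\theta\in\Theta$ be $(\alpha,B)$-distinguishable, which is no restriction for $(\alpha,B)=(1,S)$. Fix $C,D\ge1$ and $\eps,\delta\in(0,1)$. Run \AST{} with $\lambda=\eps^2/(400H^2ACD^2)$ and $T=\lceil\log(|\Theta|/\delta)/(D\lambda)^2\rceil$. With probability at least $1-\delta$,
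\[
V(\widehat\pi)\ge V(\pi)-\eps\qquad\text{and}\qquad|\widehat V(\pi)-V(\pi)|\le\eps
\]
hold simultaneously for all $\pi$ with $C_\rho(\pi)\le C$ and $\min\{\mem(\pi),B\}\le D$. The algorithm has depth two. Its numbers of rounds and of loads per round are
\[
N=O\Big(\frac{H^5A^2C^2D^2\log(|\Theta|/\delta)}{\eps^4}\Big),\qquad
k=O\Big(\frac{H^2ACD^2\log(S|\Theta|)}{\eps^2}+\frac{\log(S/\lambda)}{\alpha^2}\Big).
\]
\end{theorem}

Coverage is needed only for the comparator $\pi$, and only in the true model. Since nothing is assumed about the dynamics, $\Theta$ may consist of all simulators of a given size.

\begin{corollary}[Succinct POMDPs]
Suppose that the initial state, transitions and emissions are sampled by unknown Boolean circuits of total size at most $L$, counting inputs and random bits. Then $\widetilde O(H^7A^3C^3D^4L^2/\eps^6)$ rollouts suffice to compete with every policy satisfying $C_\rho(\pi)\le C$ and $\mem(\pi)\le D$. Here $\widetilde O$ hides factors of $\log L$ and $\log(1/\delta)$.
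\end{corollary}

Indeed, in this case $\log S=O(L)$ and $\log|\Theta|=O(L\log L)$.

\paragraph{Proof by transferring the Bellman equation}
The pair $(\theta,s)$ has entropy at most $\log(S|\Theta|)$, and an uncertain test reveals part of it. Hence, when the environment is drawn from $\nu_t$, a short fingerprint predicts any given test accurately. The predictions therefore nearly satisfy the Bellman equation.

Their accuracy in the true environment cannot be checked directly, since there are too many tests to run. However, the squared Bellman residual of any policy is the mean of a function of the \emph{same} recorded data. Once the posterior predicts the law of these data, all residuals are small in the true environment too, including those of policies that were never played. Coverage carries this bound over to the states visited by the comparator.

\subsection{Lower Bounds}\label{sec:lower}

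The next two results are proved in Appendix~\ref{app:lower}. They hold for learners of any depth that succeed with probability $2/3$ in every model of the class.

\begin{theorem}[$\Omega(\log S/\eps^2)$ loads are necessary]\label{thm:loads}
Let $n\ge4$ and $1\le j\le2^{n/4}$ be integers, and let $\eps\le1/8$. There is a class with $S=4^{jn}$, $|\Theta|=2^n$, $H=n+1$ and $A=2$ with the following properties. In each model, $C_\rho(\pi)\le3$ for all $\rho$ and $\pi$, and some optimal policy has $\mem(\pi)=1$. If
\[
k+1\le\frac{\log S}{512\,\eps^2},
\]
then finding an $\eps$-optimal policy takes at least $2^{n/4}/2$ rounds.
\end{theorem}

On the same class, Theorem~\ref{thm:main} uses $O(H^6/\eps^4)$ rounds with $k=O(H^2\log S/\eps^2)$. Here $\log S$ may be exponentially larger than $H$, so it cannot be absorbed into a polynomial in the horizon.

\begin{proposition}[The parameter $D$ is necessary]\label{prop:memory}
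For every $n\ge2$ there are a roll-in policy $\rho$ and a class with $S=2^{n+1}+1$, $|\Theta|=2^n$, $H=n+1$ and $A=3$ with the following properties. Each model has an optimal policy with $C_\rho(\pi)\le2$ and $\mem(\pi)\le2^n$. Finding a $1/4$-optimal policy takes at least $2^n/3-1$ rollouts.
\end{proposition}

\section{Exploring Distinguishable States}\label{sec:explore}

Theorem~\ref{thm:main} relies on $\rho$ for exploration. Some such help is unavoidable. In the two-state combination lock of \cite[Proposition~1]{guo24}, transitions are deterministic, so each rollout tests only one action sequence even with loads. We now show that help is needed only at states that look like other states.

\subsection{Definition}

\begin{definition}[Aliased states]
A state $s$ of the true model is \emph{aliased} at step $h$ if $\|\OO_h(\cdot\mid s)-\OO_h(\cdot\mid s')\|_1<\alpha$ for some $s'\ne s$. The aliased coverage coefficient of $\pi$ is
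\[
C_\rho^{\rm al}(\pi)=\max_h\sum_{s\text{ aliased at step }h}\frac{d_h^\pi(s)^2}{d_h^\rho(s)} .
\]
\end{definition}

Exploring a large state space requires some structure even when the state is observed. We use the \emph{coverability} of the latent dynamics \cite{xie23},
\[
\mathrm{Cov}(\theta)=\max_h\sum_s\max_\pi d_h^{\theta,\pi}(s).
\]
It is at most $S$. It is also at most $d$ when the transition matrices have rank at most $d$, because every row is then a combination of $d$ fixed rows with coefficients in $[-1,1]$.

\subsection{Algorithm and Guarantee}

We make two changes to \AST. First, we add to $\cR$ the reward $\ind{y\in E}$ paid at step $h$ only, for every $h$ and every $E\subseteq\cO^\ell$. Running a test with such a reward takes at most $\ell$ further loads, to collect $y$.

Second, we let the posterior propose roll-in policies. Let
\[
w_h^\pi(y)=\E_{\theta\sim\nu_t}\sum_sd_h^{\theta,\pi}(s)\,\OO_h^\theta(y\mid s),\qquad u_h(y)=\max_\pi w_h^\pi(y).
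\]
In line~\ref{line:rollin}, let $\rho_h$ be the equal mixture of $\rho$ and
\begin{equation}\label{eq:design}
\rho_h^{\rm exp}\in\arg\max_{\pi}\sum_{y:\,u_h(y)>0}u_h(y)\log w_h^\pi(y).
\end{equation}

\begin{theorem}[Only aliased states need to be covered]\label{thm:explore}
Fix $C,D\ge1$ and $\eps,\delta\in(0,1)$. Let every $\theta\in\Theta$ be $(\alpha,B)$-distinguishable with $\mathrm{Cov}(\theta)\le C$. Run the modified algorithm with $\lambda=c\,\eps^4/(H^6ACD^2)$, for a small absolute constant $c$, and $T=\lceil\log(|\Theta|/\delta)/(D\lambda)^2\rceil$. With probability at least $1-\delta$,
\[
V(\widehat\pi)\ge V(\pi)-\eps\qquad\text{and}\qquad|\widehat V(\pi)-V(\pi)|\le\eps
\]
hold simultaneously for all $\pi$ with $C^{\rm al}_\rho(\pi)\le C$ and $\min\{\mem(\pi),B\}\le D$. The algorithm has depth at most three, and
\[
N=O\Big(\frac{H^{13}A^2C^2D^2\log(|\Theta|/\delta)}{\eps^8}\Big),\qquad
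k=O\Big(\frac{H^6ACD^2\log(S|\Theta|)\log(S/\lambda)}{\alpha^2\eps^4}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:explore}. It uses the fact that predictions are nonnegative. Because of this, the posterior cannot significantly underestimate the probability that a policy \emph{first} leaves the covered region at a given step. The errors therefore add over the steps and do not compound.

When $B=1$ there are no aliased states, and we may take $D=1$ and any $\rho$.

\begin{corollary}[Distinguishable POMDPs with function approximation]
If every $\theta\in\Theta$ is $\alpha$-distinguishable with $\mathrm{Cov}(\theta)\le C$, then an $\eps$-optimal history-dependent policy can be learned with probability $1-\delta$ from $\mathrm{poly}(H,A,C,1/\alpha,1/\eps,\log S,\log(|\Theta|/\delta))$ rollouts.
\end{corollary}

This gives the extension to function approximation proposed in \cite{guo24}, under our stronger feedback.

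\section{Conclusion}

With saving and loading, coverage of the latent states suffices to compete with bounded-memory policies in any POMDP, at a cost polylogarithmic in the number of states. Both nested saves and about $\log S/\eps^2$ loads per episode are necessary for this. Under coverability, distinguishability can replace coverage one state at a time. It remains open to find the optimal exponents, to handle misspecified model classes, and to implement fingerprints with standard optimization oracles.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{afk24} P.~Amortila, D.~J. Foster, and A.~Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024.
\bibitem{angluin87} D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 1987.
\bibitem{baird95} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
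\bibitem{chen23} F.~Chen, Y.~Bai, and S.~Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. \emph{ICLR}, 2023.
\bibitem{cdgr24} F.~Chen, C.~Daskalakis, N.~Golowich, and A.~Rakhlin. Near-optimal learning and planning in separated latent MDPs. \emph{COLT}, 2024.
\bibitem{cmb22} F.~Chen, S.~Mei, and Y.~Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
\bibitem{efroni22} Y.~Efroni, C.~Jin, A.~Krishnamurthy, and S.~Miryoosefi. Provable reinforcement learning with a short-term memory. \emph{ICML}, 2022.
\bibitem{foster21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{gls25} N.~Golowich, A.~Liu, and A.~Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
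\bibitem{guo24} J.~Guo, M.~Chen, H.~Wang, C.~Xiong, M.~Wang, and Y.~Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. \emph{ICLR}, 2024.
\bibitem{jin20} C.~Jin, S.~M. Kakade, A.~Krishnamurthy, and Q.~Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. \emph{NeurIPS}, 2020.
\bibitem{kl02} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kal16} A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem{kls25} A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
\bibitem{ls91} K.~G. Larsen and A.~Skou. Bisimulation through probabilistic testing. \emph{Information and Computation}, 1991.
\bibitem{lee23} J.~Lee, A.~Agarwal, C.~Dann, and T.~Zhang. Learning in POMDPs is sample-efficient with hindsight observability. \emph{ICML}, 2023.
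\bibitem{lss01} M.~Littman, R.~Sutton, and S.~Singh. Predictive representations of state. \emph{NeurIPS}, 2001.
\bibitem{lm25} A.~Liu and A.~Moitra. Model stealing for any low-rank language model. \emph{STOC}, 2025.
\bibitem{liu22} Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem{liu23} Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, and C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.
\bibitem{mahajan23} G.~Mahajan, S.~Kakade, A.~Krishnamurthy, and C.~Zhang. Learning hidden Markov models using conditional samples. \emph{COLT}, 2023.
\bibitem{mfr24} Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
\bibitem{montanari08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
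\bibitem{rt12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{shamir14} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{svw16} J.~Steinhardt, G.~Valiant, and S.~Wager. Memory, communication, and statistical queries. \emph{COLT}, 2016.
\bibitem{xie23} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{zhang06} T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
\bibitem{zj24} Y.~Zhang and N.~Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. \emph{NeurIPS}, 2024.
\bibitem{zj25} Y.~Zhang and N.~Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. \emph{ICLR}, 2025.
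\end{thebibliography}

\appendix

\section{Technical Lemmas}

The three lemmas of this section are standard.

\begin{lemma}\label{lem:hel}
Let $P,P'$ be distributions on a finite set, let $g$ be a real function, and write $Pg$ for its mean. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|Pg-P'g|\le\sqrt{2\Hel(P,P')}\,\big(\sqrt{Pg^2}+\sqrt{P'g^2}\big)$.
\item If $0\le g\le1$, then $|Pg-P'g|\le\sqrt{2\Hel(P,P')}$.
\item If $0\le g\le1$, then $Pg\le2P'g+4\Hel(P,P')$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|\sqrt P-\sqrt{P'}\|_2^2=2\Hel(P,P')$. For (a), apply Cauchy--Schwarz to $\sum g(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$. For (b), apply (a) to $g-1/2$. For (c), square the triangle inequality $\|\sqrt{gP}\|_2\le\|\sqrt{gP'}\|_2+\|\sqrt P-\sqrt{P'}\|_2$.
\end{proof}

\begin{lemma}\label{lem:decode}
Fix $\theta,h,s$ and draw $y\in\cO^\ell$ from $\OO_h^\theta(\cdot\mid s)$. With probability at least $1-\lambda$, every $s'$ whose emission distribution is at $\ell_1$ distance at least $\alpha$ from that of $s$ satisfies $\OO_h^\theta(y\mid s')<\OO_h^\theta(y\mid s)$. If $\theta$ is $(\alpha,B)$-distinguishable, then $s\in L_h^\theta(y)$ on this event.
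\end{lemma}
\begin{proof}
Distributions at $\ell_1$ distance at least $\alpha$ have $\sum\sqrt{PP'}\le(1-\alpha^2/4)^{1/2}$. So a given $s'$ violates the inequality with probability at most
\[
\sum_y\sqrt{\OO_h^\theta(y\mid s)\,\OO_h^\theta(y\mid s')}\le e^{-\ell\alpha^2/8}\le\lambda/S .
\]
Take a union bound. On the resulting event, at most $B-1$ other states have likelihood at least that of $s$.
\end{proof}

\begin{lemma}\label{lem:post}
Let $\gamma_t=\E_{\theta\sim\nu_t}\Hel(P_t^\theta,P_t^{\theta^*})$. With probability at least $1-\delta$, we have $\sum_{t\le T}\gamma_t\le\log(|\Theta|/\delta)$.
\end{lemma}
\begin{proof}
Let $Z_t=\sum_\theta\nu_t(\theta)\big(P_t^\theta(x_t)/P_t^{\theta^*}(x_t)\big)^{1/2}$. Given the past, its mean is $1-\gamma_t\le e^{-\gamma_t}$. Hence $\E\prod_tZ_te^{\gamma_t}\le1$. By the update rule,
\[
\prod_tZ_t=\frac1{|\Theta|}\sum_\theta\prod_t\big(P_t^\theta(x_t)/P_t^{\theta^*}(x_t)\big)^{1/2}\ge\frac1{|\Theta|}.
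\]
Markov's inequality finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\paragraph{A readout gadget}
Let $\FF$ be the field with $2^n$ elements. Fix a basis $e_1,\dots,e_n$ over $\FF_2$, which identifies $\FF$ with $\{0,1\}^n$, and a balanced function $\chi:\FF\to\{\pm1\}$. The gadget has parameters $j\le2^{n-1}$ and $\kappa\in(0,1]$. Its states are the $4^{jn}$ polynomials $\psi$ over $\FF$ of degree less than $2j$.

At its $i$-th step, for $i\le n$, the observation is blank, and action $a\in\{0,1\}$ replaces $\psi$ by $\psi(\cdot+ae_i)$. At step $n+1$, the observation is a sign $o$ with mean $\kappa\chi(\psi(0))$, and the reward is $(1+o)/2$. Thus the action sequence $v\in\FF$, played from the initial state $\psi$, returns a sign with mean $\kappa\chi(\psi(v))$.

We use two facts. First, for uniform $\psi$, the signs $\chi(\psi(v))$, $v\in\FF$, are uniform and $2j$-wise independent, by interpolation. Second, shifts permute the states. So if the initial density relative to the uniform law lies in $[1/2,3/2]$, it stays in that range under every action sequence, and all coverage ratios inside the gadget are at most $3$.

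\subsection{Proof of Proposition~\ref{prop:depth}}

The models are indexed by $(u,w)\in\FF^2$. At steps $1,\dots,n+1$, the observation is blank and the state is a sign $b$, initially $+1$. At step $i\le n$, action $u_i$ keeps $b$, and the other action redraws it uniformly. At step $n+1$, either action draws $\psi$ with density $1+b\,\chi(\psi(w))/2$ and enters the gadget with $j=\kappa=1$. We reuse two state labels for the signs, so $S=4^n$.

By pairwise independence, the action sequence with blocks $(u',v)$ has value $\frac12+\frac14\ind{u'=u,\,v=w}$. The optimal sequence keeps $b=+1$, which has probability at least $1/2$ under the uniform policy. So its coverage coefficient is at most $3$.

Append to the interaction one episode of the output policy. Call a rollout a \emph{hit} if it is an episode whose first block is $u$, or a replay from a step $\le n+1$ whose last block is $w$. A $1/8$-optimal policy plays $u$ with probability at least $1/2$. A successful learner therefore hits with probability at least $1/3$.

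Compare with the null model, in which $\psi$ is always uniform. For rollouts that are not hits, the following hold in both models.
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item In an episode, $\psi$ is uniform and independent of the earlier data. In model $(u,w)$ this is because $b$ has been redrawn.
\item A replay from a step $>n+1$ returns a fixed function of the actions and of the episode's $\psi$. Here we use that the depth is one.
\item A completed replay from a step $\le n+1$ draws a new polynomial. By pairwise independence it returns a fresh uniform sign, whatever the value of $b$.
\end{itemize}
So the data have the same law in both models until the first hit, and the probability of a hit is the same in both. In the null model the data do not depend on $(u,w)$. On average over $(u,w)$, each rollout is then a hit with probability at most $2^{-n}$. A learner with $R$ rollouts must have $(R+1)2^{-n}\ge1/3$. \qed

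\section{Proofs for Section~\ref{sec:covered}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

The next three lemmas hold for arbitrary roll-in policies $\rho_h$ and any reward family $\cR$. Fix an iteration, write $\nu=\nu_t$ and $\gamma=\gamma_t$, and set
\[
\eta=D\lambda+\sqrt\gamma .
\]
Note that $\gamma\le\sqrt\gamma\le\eta$. Let $\E^\theta$ denote expectation over the iteration, including its latent states, when the environment is $\theta$. The procedure being run depends on $\nu$ but not on $\theta$. Write $\E^*=\E^{\theta^*}$ and $\bE=\E_{\theta\sim\nu}\E^\theta$.

We will append to the data some variables generated from it by kernels that do not depend on $\theta$. These kernels may depend on the fixed model $\theta^*$. Appending such variables does not change Hellinger distances.

\begin{lemma}[Pinning]\label{lem:pin}
For every $h$, we have $\E_{p_h}\max_f\Var_{p_h}(Q_f^\theta(s)\mid\Phi)\le\lambda$.
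\end{lemma}
\begin{proof}
Under $p_h$, continue the procedure for $K$ tests. Condition on $(y,b_1,\dots,b_{j-1})$. The mutual information between $(\theta,s)$ and $b_j$ is the expected KL divergence between a Bernoulli variable with mean $Q_{f_j}^\theta(s)$ and one whose mean is the conditional average of $Q_{f_j}^\theta(s)$. By Pinsker's inequality and the choice of $f_j$, this is at least twice the largest conditional variance. The chain rule gives
\[
2\sum_{j=1}^{K}\E\max_f\Var\big(Q_f^\theta(s)\mid y,b_1,\dots,b_{j-1}\big)\le I\big((\theta,s);b_1,\dots,b_K\mid y\big)\le\log(S|\Theta|).
\]
Divide by $2K$, and recall that $J$ is uniform and independent of everything else.
\end{proof}

Now fix $r\in\cR$ and a policy $\pi$ with $\min\{\mem(\pi),B\}\le D$. Continuing $\pi$ from memory $m\in\cM_h$, with reward $r$, is a test at step $h$. Write $Q_{h,m}^\theta$ and $\hQ_{h,m}$ for its value and its prediction. Both lie in $[0,\sum_{j>h}\max r_j]$. The next lemma allows $m$ to be correlated with the latent state.

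\begin{lemma}[Accuracy under the posterior]\label{lem:acc}
Let $\Phi$ be one of the fingerprints of the iteration, taken at a state $\tilde s$ at step $h$. Let $m\in\cM_h$ be generated from the data by a kernel that does not depend on $\theta$. Suppose that, in every model, $m$ and $\Phi$ are independent given $\tilde s$. Then
\[
\bE\big(Q_{h,m}^\theta(\tilde s)-\hQ_{h,m}(\Phi)\big)^2\le17\eta .
\]
\end{lemma}
\begin{proof}
Let $y$ be the emission part of $\Phi$. Define $\err(\theta,s,y,m)\in[0,1]$ as the mean of $(Q_{h,m}^\theta(s)-\hQ_{h,m}(\Phi))^2$ when the fingerprint starts with $y$ and its tests are run on state $s$ of model $\theta$. By conditional independence, we must bound $\bE\,\err(\theta,\tilde s,y,m)$. Lemma~\ref{lem:pin} shows that, for every kernel $\Gamma(m\mid y)$,
\begin{equation}\label{eq:kernel}
\E_{(\theta,s,y)\sim p_h}\ \E_{m\sim\Gamma(\cdot\mid y)}\ \err(\theta,s,y,m)\le\lambda .
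\end{equation}
The state $\tilde s$ has law $\mu_h^\theta$ or $\mu_{h,+}^\theta$. So under $\bE$, the law of $(\theta,\tilde s,y)$ is pointwise at most $2q_h\le4p_h$.

\emph{Case $\mem(\pi)\le D$.} Bound $\err$ by its sum over all $m\in\cM_h$, and apply \eqref{eq:kernel} to each constant kernel. This gives $4D\lambda$.

\emph{Case $B\le D$.} Put $g_\theta(y,m)=\max_{s\in L_h^\theta(y)}\err(\theta,s,y,m)$ and $\bar g=\E_{\theta\sim\nu}g_\theta$. By Lemma~\ref{lem:decode}, the quantity to be bounded is at most $\lambda+\E_{\theta\sim\nu}\E^\theta g_\theta$. The pair $(y,m)$ is generated from the data, so two applications of Lemma~\ref{lem:hel}(c) give
\[
\E_{\theta\sim\nu}\E^\theta g_\theta\le2\,\E^*\bar g+4\gamma\le4\,\bE\bar g+12\gamma .
\]
Let $\Gamma$ be the conditional law of $m$ given $y$ under $\bE$. Then
\[
\bE\bar g\le2\sum_{y,m}q_h(y)\Gamma(m\mid y)\sum_\theta\nu(\theta)\sum_{s\in L_h^\theta(y)}\err(\theta,s,y,m)=2B\,\E_{q_h'}\E_\Gamma\,\err\le4B\lambda,
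\]
by $q_h'\le2p_h$ and \eqref{eq:kernel}. The total is at most $\lambda+16B\lambda+12\gamma\le17\eta$.
\end{proof}

The main lemma allows exceptional sets $U_h$ on which nothing is assumed. They are empty in this section and will be used for exploration.

\begin{lemma}[Certificate]\label{lem:cert}
Let $U_1,\dots,U_{H-1}\subseteq\cS$ and $\Lambda\ge1$ satisfy $\sum_{s\notin U_h}d_h^\pi(s)^2/\mu_h^{\theta^*}(s)\le\Lambda$ for all $h<H$. Let $\sigma$ be the first $h<H$ with $s_h\in U_h$, or $H$ if there is none. Put $\zeta=12H\sqrt{A\Lambda D\eta}$. Then, with $\E^\pi$ and $\PP^\pi$ referring to an episode of $\pi$ in the true model:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E^\pi\sum_{h\le\sigma}\bar r_h(s_h)\le V_r^\nu(\pi)+\zeta$.
\item $|V_r(\pi)-V_r^\nu(\pi)|\le\zeta+\PP^\pi(\sigma<H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_{h,m}^\theta(s)$ be the mean of $\hQ_{h,m}(\Phi)$ when $\Phi$ is a fingerprint of state $s$ in model $\theta$. For $h<H$, define the residual
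\[
\Delta_{h,m}^\theta(s)=W_{h,m}^\theta(s)-\E^{\theta,\pi}\big[\bar r_{h+1}^\theta(s_{h+1})+W_{h+1,m_{h+1}}^\theta(s_{h+1})\mid s_h=s,\ m_h=m\big],
\]
where the expectation is over one step of $\pi$ started from $(s,m)$. The same expression with $Q$ in place of $W$ is zero, by the Bellman equation.

\emph{Step 1: residuals under the posterior.}
Consider round $h$, with state $s$ and data $y^0$ and $(\Phi_i,o_i,a_i,\Phi_i')_{i=1,2}$. Generate $m\in\cM_h$ from $y^0$ by any fixed kernel. Then generate $(\tilde a_i,m_i')\sim\pi_h(\cdot\mid m,o_i)$ independently for $i=1,2$. Weighting by $A\ind{a_i=\tilde a_i}$ turns the conditional law of $(s_i',m_i')$ given $(s,m)$ into that of one step of $\pi$, and this weight is at most $A$.

Subtract the Bellman equation from the definition of $\Delta$ and apply Jensen's inequality:
\[
\bE\,\Delta_{h,m}^\theta(s)^2\le2\,\bE\big(\hQ_{h,m}(\Phi_1)-Q_{h,m}^\theta(s)\big)^2+2A\,\bE\big(\hQ_{h+1,m_1'}(\Phi_1')-Q_{h+1,m_1'}^\theta(s_1')\big)^2 .
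\]
The variables $m$ and $m_1'$ are generated from $(y^0,o_1)$, while each fingerprint uses fresh loads. So Lemma~\ref{lem:acc} applies to both terms, and the right side is at most $68A\eta$.

\emph{Step 2: transfer to the true model.}
Let $y_i'$ be the emission part of $\Phi_i'$, and set
\[
\xi_i=A\ind{a_i=\tilde a_i}\big(\hQ_{h,m}(\Phi_i)-r_{h+1}(y_i')-\hQ_{h+1,m_i'}(\Phi_i')\big).
\]
The last factor lies in $[-1,1]$. In every model $\theta$, given $(s,m)$, the variables $\xi_1,\xi_2$ are independent, with mean $\Delta_{h,m}^\theta(s)$ and second moment at most $A$. Hence
\[
\E^\theta[\xi_1\xi_2]=\E^\theta\Delta_{h,m}^\theta(s)^2,\qquad\E^\theta[(\xi_1\xi_2)^2]\le A^2 .
\]
The product $\xi_1\xi_2$ is computed from the data in the same way in every model. Lemma~\ref{lem:hel}(a), averaged over $\theta\sim\nu$, gives
\begin{equation}\label{eq:transfer}
\E^*\Delta_{h,m}^{\theta^*}(s)^2\le68A\eta+2A\sqrt{2\gamma}\le71A\eta .
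\end{equation}

\emph{Step 3: the worst memory state.}
Let $m^*(s)$ maximize $|\Delta_{h,m}^{\theta^*}(s)|$ over $m\in\cM_h$. We now choose the kernel of Step 1. If $\mem(\pi)\le D$, take $m$ uniform. Otherwise $B\le D$, and we take $m=m^*(\hat s)$ with $\hat s$ uniform in $L_h^{\theta^*}(y^0)$. In both cases, given $s$, we have $m=m^*(s)$ with probability at least $1/(2D)$; the second case uses Lemma~\ref{lem:decode}. So \eqref{eq:transfer} implies
\[
\sum_s\mu_h^{\theta^*}(s)\max_m\Delta_{h,m}^{\theta^*}(s)^2\le142AD\eta .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:covered}
\sum_{s\notin U_h}d_h^\pi(s)\max_m|\Delta_{h,m}^{\theta^*}(s)|\le12\sqrt{A\Lambda D\eta}.
\end{equation}

\emph{Step 4: summing along the comparator.}
Along an episode of $\pi$ in the true model, let
\[
X_h=\sum_{j\le h}\bar r_j(s_j)+W^{\theta^*}_{h,m_h}(s_h).
\]
The pairs $(s_h,m_h)$ form a Markov chain, and the conditional drift of $X$ at step $h$ is $-\Delta_{h,m_h}^{\theta^*}(s_h)$. On the event $\{\sigma>h\}$ we have $s_h\notin U_h$. So \eqref{eq:covered} gives
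\[
|\E^\pi X_\sigma-\E^\pi X_1|\le12(H-1)\sqrt{A\Lambda D\eta}.
\]
In round $1$, let $y_1$ be the emission part of $\Phi_1$, and consider $g=r_1(y_1)+\hQ_{1,m_1}(\Phi_1)\in[0,1]$. We have $\E^*g=\E^\pi X_1$. Lemma~\ref{lem:hel}(b) gives $|\E^*g-\bE g|\le\sqrt{2\gamma}$, and Lemma~\ref{lem:acc} gives $|\bE g-V_r^\nu(\pi)|\le\sqrt{17\eta}$. These two errors total at most $6\sqrt\eta$. Therefore
\[
|\E^\pi X_\sigma-V_r^\nu(\pi)|\le\zeta .
\]
Finally, let $G=\E^\pi\sum_{h\le\sigma}\bar r_h(s_h)$. Since $0\le W\le1$ and $W_{H,m}=0$, the number $\E^\pi X_\sigma$ lies in $[G,\,G+\PP^\pi(\sigma<H)]$. So does $V_r(\pi)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_t=D\lambda+\sqrt{\gamma_t}$. On the event of Lemma~\ref{lem:post}, Jensen's inequality and the choice of $T$ give
\begin{equation}\label{eq:avg}
\frac1T\sum_t\sqrt{\eta_t}\le\Big(D\lambda+\sqrt{\log(|\Theta|/\delta)/T}\Big)^{1/2}\le\sqrt{2D\lambda}.
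\end{equation}
This event does not depend on the comparator. Let $\pi$ be any policy as in the theorem. Lemma~\ref{lem:cert}(b), with $U_h=\emptyset$ and $\Lambda=C$, gives
\[
|V(\pi)-V^{\nu_t}(\pi)|\le12H\sqrt{ACD\eta_t}.
\]
The episode in line~\ref{line:greedy} is part of the data, so $|V(\pi^t)-V^{\nu_t}(\pi^t)|\le\sqrt{2\gamma_t}$ by Lemma~\ref{lem:hel}(b). Since $V^{\nu_t}(\pi^t)\ge V^{\nu_t}(\pi)$,
\[
V(\pi)-V(\pi^t)\le13H\sqrt{ACD\eta_t}.
\]
Average both displays over $t$ and use \eqref{eq:avg}. Each average is at most $13H\sqrt{2ACD^2\lambda}\le\eps$.

The algorithm uses $HT$ rounds, each with at most $5\ell+4K+2$ loads. It loads only the file of $s$, which has depth one, and those of $s_1'$ and $s_2'$, which have depth two.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:loads} and Proposition~\ref{prop:memory}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:loads}]
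Use the gadget of Appendix~\ref{app:model} with $\kappa=8\eps$. In model $w\in\FF$, the initial state has density $1+\chi(\psi(w))/2$. In the null model it is uniform. The coverage claim follows from the second fact about the gadget. The sequence $v$ has value $\frac12+2\eps\ind{v=w}$. So if the learner is successful, a sequence $\hat v$ sampled from its output equals $w$ with probability at least $1/3$.

Fix the learner's randomness and the data of earlier rounds. Transitions are deterministic, so a completed rollout of any depth is a noisy query of the round's initial polynomial $\psi$. We may complete all rollouts and pad their number to $k+1$. A round then consists of adaptive queries $v_1,\dots,v_{k+1}$ with answers $z\in\{\pm1\}^{k+1}$. Given $\psi$, the density of $z$ relative to the uniform law is
\[
R(z,\psi)=\prod_{i=1}^{k+1}\big(1+\kappa z_i\chi(\psi(v_i))\big).
\]
Take expectations and norms with $z$ and $\psi$ independent and uniform. Since $v_i$ depends only on $z_1,\dots,z_{i-1}$, we have $\E R=1$ and $\E R^2=(1+\kappa^2)^{k+1}$.

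The total variation distance between the laws of $z$ in model $w$ and in the null model is
\[
\tau_w=\tfrac14\,\E_z\big|\E_\psi[R(z,\psi)\chi(\psi(w))]\big| .
\]
Let $c_w(z)\in\{\pm1\}$ be the sign of the inner expectation, and let $Y=\sum_wc_w(z)\chi(\psi(w))$. With $q=2j/(2j-1)$, H\"older's inequality gives
\[
\sum_w\tau_w=\tfrac14\E[RY]\le\tfrac14\|R\|_q\|Y\|_{2j}.
\]
By $2j$-wise independence, $\E Y^{2j}$ equals the corresponding moment of a sum of $2^n$ independent signs, which is at most $(2j-1)!!\,2^{nj}$. Thus $\|Y\|_{2j}\le\sqrt{2j\,2^n}$. Jensen's inequality under the probability density $R$ gives $\E R^q\le(\E R^2)^{q-1}$. Hence
\[
\|R\|_q\le\exp\Big(\frac{\kappa^2(k+1)}{2j}\Big)\le2^{n/8},
\]
by the bound on $k$ and $\log S=2jn\log2$. Since $\sqrt j\le2^{n/8}$, the average of $\tau_w$ over $w$ is at most $2^{-n/4}/2$.

Over $N$ rounds, the total variation distance is at most the sum of the conditional distances, averaged over histories of the null model. In the null model, $\hat v=w$ has average probability $2^{-n}\le1/16$. Therefore $1/3\le1/16+N2^{-n/4}/2$, which gives $N\ge2^{n/4}/2$.
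\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
The states are the pairs $(x,b)\in\{0,1\}^n\times\{0,1\}$ and a dead state. The actions are $0$, $1$ and $\star$. In model $w\in\{0,1\}^n$, the initial state is $(x,1)$ with $x$ uniform, and it emits $o_1=x\oplus w$.

At step $h\le n$, action $\star$ moves from any state to a fresh uniform pair. An action $a\in\{0,1\}$ keeps the state $(x,b)$ if $a=x_h$, and leads to the dead state in all other cases. Observations at steps $2,\dots,n$ are blank. The last observation is the reward; it equals $b$, or $0$ in the dead state.

Let $\rho$ always play $\star$. The policy that remembers $o_1\oplus w$ and plays its bits has value $1$, memory $2^n$ and coverage coefficient at most $2$.

Append one episode of the output policy. Call a rollout a \emph{hit} if its full action sequence, counted from the start of the round's episode, is $o_1\oplus w$. Every other sequence has expected reward at most $1/2$. So a $1/4$-optimal policy hits with probability at least $1/2$, and a successful learner hits with probability at least $1/3$.

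Compare with the null model, in which $o_1$ is uniform and fixed within each round, and the initial state otherwise behaves as the dead state. Couple the two models by using the same $o_1$ and the same fresh pairs. The observations then agree until the first hit. In the null model, on average over $w$, each rollout is a hit with probability at most $2^{-n}$. A learner with $R$ rollouts must have $(R+1)2^{-n}\ge1/3$.
\end{proof}

\section{Proofs for Section~\ref{sec:explore}}\label{app:explore}

\begin{lemma}\label{lem:design}
If $\mathrm{Cov}(\theta)\le C$ for all $\theta\in\Theta$, then for every policy $\pi$ and every $E\subseteq\cO^\ell$,
\[
w_h^\pi(E)\le\sqrt{C\,w_h^{\rho_h^{\rm exp}}(E)} .
\]
\end{lemma}
\begin{proof}
Moving the maximum inside the sums gives $\sum_yu_h(y)\le\E_{\theta\sim\nu_t}\mathrm{Cov}(\theta)\le C$. The vectors $w_h^\pi$ form a polytope. So the maximum in \eqref{eq:design} is attained, at a vector $w$ that is positive on the support of $u_h$. The derivative of the objective in the direction $w_h^\pi-w$ is nonpositive. Hence
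\[
\sum_y\frac{w_h^\pi(y)^2}{w(y)}\le\sum_yu_h(y)\frac{w_h^\pi(y)}{w(y)}\le\sum_yu_h(y)\le C .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explore}}

Fix an iteration and a comparator $\pi$, and use the notation of Appendix~\ref{app:upper}. Let $\Lambda_0=64H^2C/\eps^2$ and, for $h<H$,
\[
U_h=\big\{s:\ s\text{ is not aliased at step }h,\ \ d_h^\pi(s)>\Lambda_0\,\mu_h^{\theta^*}(s)\big\}.
\]
Then $\mu_h^{\theta^*}(U_h)\le1/\Lambda_0$. Since $\mu_h^{\theta^*}\ge d_h^\rho/2$,
\[
\sum_{s\notin U_h}\frac{d_h^\pi(s)^2}{\mu_h^{\theta^*}(s)}\le\Lambda_0+2C_\rho^{\rm al}(\pi)\le2\Lambda_0 .
\]
So Lemma~\ref{lem:cert} applies to every $r\in\cR$, with $\zeta\le17H\beta$, where $\beta=\sqrt{A\Lambda_0D\eta}$.

\emph{Step 1: the uncovered states can be recognized.}
Let $E_h$ be the set of $y\in\cO^\ell$ whose maximum likelihood state at step $h$ under $\theta^*$ lies in $U_h$. Each state of $U_h$ has emission distance at least $\alpha$ from every other state. By Lemma~\ref{lem:decode},
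\[
\OO_h(E_h\mid s)\ge1-\lambda\ge\tfrac12\quad(s\in U_h),\qquad\OO_h(E_h\mid s)\le\lambda\quad(s\notin U_h).
\]

\emph{Step 2: the posterior regards $E_h$ as hard to reach.}
In round $h$, the true probability of $y^0\in E_h$ is at most $1/\Lambda_0+\lambda$. By Lemma~\ref{lem:hel}(c), its probability under $\bE$ is at most $2/\Lambda_0+2\lambda+4\gamma$. The roll-in follows $\rho_h^{\rm exp}$ with probability $1/2$, so Lemma~\ref{lem:design} gives
\[
w_h^\pi(E_h)\le\sqrt{C(4/\Lambda_0+8\eta)}\le\frac{\eps}{4H}+3\beta .
\]

\emph{Step 3: the comparator rarely leaves the covered states.}
Apply Lemma~\ref{lem:cert}(a) to the reward $\ind{y\in E_h}$ paid at step $h<H$. Its value under $\nu$ is $w_h^\pi(E_h)$. On the event $\{\sigma=h\}$, the stopped sum is at least $1/2$ by Step 1, and elsewhere it is nonnegative. Thus $\PP^\pi(\sigma=h)\le2\big(w_h^\pi(E_h)+\zeta\big)$. Summing over $h$,
\[
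\PP^\pi(\sigma<H)\le\frac\eps2+(6H+34H^2)\beta .
\]

\emph{Step 4: conclusion.}
Apply Lemma~\ref{lem:cert}(b) to the actual reward, and use the episode in line~\ref{line:greedy} as in the proof of Theorem~\ref{thm:main}. Both $|V(\pi)-V^{\nu_t}(\pi)|$ and $V(\pi)-V(\pi^t)$ are at most
\[
\frac\eps2+(23H+34H^2+2)\beta\le\frac\eps2+46H^2\sqrt{A\Lambda_0D\eta_t}.
\]
The bound \eqref{eq:avg} holds for the present $\lambda$ and $T$ as well, with probability at least $1-\delta$. So the averages over $t$ are at most
\[
\frac\eps2+46H^2\sqrt{2A\Lambda_0D^2\lambda}=\frac\eps2+46\sqrt{128c}\;\eps ,
\]
which is at most $\eps$ for $c=10^{-7}$.

There are $HT$ rounds, each with $O(\ell K)$ loads. The only additional files that are loaded are created while running tests, so the depth is at most three. \qed

\end{document}
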